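# The Expected Hitting Time of Evolutionary Neural Architecture Search Can Be an Arbitrary Function of the Population Size

Claude

*Autonomous unpublished manuscript*

**Abstract**—The expected hitting time (EHT) of evolutionary neural architecture search (ENAS) has been estimated by sampling a few population sizes and fitting a smooth surface through the data. This paper asks what the EHT at some population sizes implies about the EHT at others. We show that it implies essentially nothing. For the $(\lambda+\lambda)$-ENAS algorithm on strings of length $n$, prescribe a time between $\omega(n\ln n)$ and $2^{n^{1/32}}$ for each $\lambda\le n^{1/32}$ and each of three mutation operators. A single unimodal fitness function attains all these times up to a factor $1+o(1)$. For a binary alphabet the lower limit can be made sharp: the attainable tables in this range are asymptotically those that lie above the table of OneMax. For bitwise mutation, a similar result holds for population sizes up to $2^{\Omega(n^{1/5})}$, and also for the standard $(\mu+1)$ and $(1+\lambda)$ evolutionary algorithms. In particular, each of these algorithms can be efficient exactly when its population size is prime.

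**Index Terms**—Evolutionary neural architecture search, expected hitting time, population size, runtime analysis, parameter tuning.

## I. Introduction

Evolutionary neural architecture search (ENAS) encodes a network as a string and improves a population of such strings by mutation and selection. Its user must choose a mutation operator and a population size $\lambda$. The cost of a choice is measured by the expected hitting time (EHT), the mean number of generations until the optimum appears.

Lv, Qian, Yen and Sun [1] estimate the EHT by combining drift analysis with experiments. They run the algorithm at eleven population sizes, fit a quadratic surface to the observed distances from the optimum, and obtain EHT bounds for every size from 1 to 100. This procedure suggests a question. Fix a fitness function and tabulate its EHT for every operator and every population size. *Which tables can occur?* Any relation between the entries would support interpolation. It would also help to explain why parameter landscapes are often observed to be benign [2].

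Two kinds of results are known. The first gives the dependence on $\lambda$ for particular functions. Antipov and Doerr [3] proved that the $(\lambda+\lambda)$ evolutionary algorithm (EA) with bitwise mutation takes $\Theta(n+n\ln n/\lambda)$ generations on OneMax. The later analyses of ENAS in [4], [5] treat a single parent.

The second kind shows that the population size can separate polynomial from superpolynomial time. Jansen, De Jong and Wegener [6] did this for offspring populations, and Witt [7] for parent populations. Chen, Tang, Chen and Yao [8] and Lengler and Zou [9] showed that large populations can be harmful. The closest result is Storch's hierarchy theorem [10] for an EA that forbids duplicates: for each feasible size there is a function on which removing one individual destroys efficiency. Each of these constructions exhibits one transition between a fast and a slow regime. We know of none that prescribes the behaviour at all sizes simultaneously.

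This paper makes the following contributions.

1) We show that a fixed fitness function can determine the exact population size and the mutation operator of the algorithm that optimizes it, and record both in the genotype.

2) We realize arbitrary EHT tables by unimodal functions (Theorem 1). For a binary alphabet this characterizes the possible tables asymptotically, within the stated ranges (Corollary 1).

3) For bitwise mutation, we extend the construction to superpolynomial population sizes and to the $(\mu+1)$ and $(1+\lambda)$ EAs (Theorems 2 and 3).

4) We show that even complete runs at all other settings cannot reveal whether an untested setting is fast (Corollary 2).

Section II gives the model and standard tools. Section III constructs the fitness function, and Section IV proves the theorems. Section V gives consequences, and Section VI concludes.

## II. Preliminaries

### A. Search Space

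We use the combination encoding of [1]. An architecture with $v$ nodes has $n_1=v(v-1)/2$ edge bits and $n_2=v-2$ operation coordinates, so that
$$S=\{0,1\}^{n_1}\times\{0,\dots,L\}^{n_2},\qquad n=n_1+n_2 .$$
The integer $L\ge1$ is fixed and $n$ is large. All asymptotic estimates are uniform in the other parameters.

As in [1], a fitness function is a map $f:S\to\mathbb R$ with a unique maximizer $x^*$, and $d(x)$ is the Hamming distance from $x$ to $x^*$. The function is *unimodal* if every $x\ne x^*$ has a strictly fitter Hamming neighbour. For $L=1$, the function $-d$ is equivalent to OneMax.

### B. Mutation-Based ENAS Algorithms

The $(\lambda+\lambda)$-ENAS algorithm starts from $\lambda$ independent uniform strings. In each generation every parent produces one offspring, and the $\lambda$ fittest of the $2\lambda$ individuals survive. Ties may be broken by any rule that does not inspect the strings, for example at random or by age. The operators of [1] are as follows.

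- **Mutation#1** changes one uniformly chosen coordinate.
- **Mutation#2** returns a uniformly chosen one of the $Q=n_1+Ln_2$ Hamming neighbours.
- **Mutation#3** changes exactly $q\ge2$ uniformly chosen coordinates.
- **Mutation#4** (bitwise mutation) changes each coordinate independently with probability $1/n$.

A changed coordinate takes a uniformly chosen different value.

Mutation#3 has infinite EHT on every unimodal function. Indeed, with positive probability all initial individuals have the second-best fitness. Every such string is adjacent to $x^*$ and so cannot produce it, and no worse offspring is accepted. We therefore leave this operator aside.

A *configuration* $a$ consists of one of Mutations #1, #2, #4 and a population size. For $L=1$ the first two operators coincide and are identified. We write $T_a(f)$ for the hitting time and put $H_a=\mathbb E[T_a(-d)]$.

### C. Analysis Tools

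We use the fitness-level argument: the expected time to pass a sequence of fitness levels is at most the sum of the reciprocal probabilities of leaving them. If an integer $D$ bounds the expectation of a hitting time $T$ from every state, then the Markov and Cauchy–Schwarz inequalities give, for every integer $j\geq0$ and every event $F$,
$$P(T>2Dj)\le2^{-j},\qquad \mathbb E[T;F]=O\big(D\sqrt{P(F)}\big).\tag{1}$$

The first lemma is the long path construction of [11], [12].

**Lemma 1.** For integers $K\ge2$ and $h\ge0$ there are words $\phi(0),\dots,\phi(2^h-1)\in\{0,1\}^{Kh}$, with $\phi(0)$ all zero, such that the Hamming distance between $\phi(i)$ and $\phi(j)$ equals $|i-j|$ if $|i-j|<K$ and is at least $K$ otherwise.

*Proof.* Start with the sequence consisting of the empty word. Given a sequence with last word $y$, list it with prefix $0^K$, then list $1^j0^{K-j}y$ for $0<j<K$, and then list the reversed sequence with prefix $1^K$. This preserves the distance property and at least doubles the length. Repeat $h$ times and truncate. ∎

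The second lemma collects standard arguments. Its last part adapts the principle that OneMax is an easiest function [13], [14]; see [15] for a recent version with two individuals.

**Lemma 2.**

1) If $\lambda\le n$, then $\mathbb E[T_a(f)]=\Omega(n)$ for every $f$.

2) On $-d$, the EHT from any population is $O(n\ln n)$.

3) Let $L=1$, and let the sorted distances of a population $X$ be coordinatewise at most those of $X'$. Then the EHT on $-d$ from $X$ is at most the EHT on any $f$ from $X'$. In particular, $\mathbb E[T_a(f)]\ge H_a$.

*Proof.* 1) The number $N$ of coordinates changed by a mutation satisfies $\mathbb E[2^N]\le e$. Hence the sum of $2^{-d(x)}$ over generation $t$ has mean at most $\lambda4^t(3/4)^n$. This sum is at least 1 once $x^*$ has been found.

2) A best individual at distance $y$ improves with probability $\Omega(y/n)$.

3) Pair the parents in sorted order. For parents at distances $y\le y'$, we couple the offspring distances $z,z'$ so that the sorted pair $\{y,z\}$ is at most the sorted pair $\{y',z'\}$.

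For one-bit mutation, we can arrange $z\le z'$ if $y'=y$ or $y'\ge y+2$. If $y'=y+1$, then $y\le z'$ and $z\le y'$, which also suffices.

For bitwise mutation, $z$ is stochastically increasing in $y$. To see this, take parents differing in one bit, use the same flips elsewhere, and flip that bit in at most one of them.

Thus the order holds for the $2\lambda$ candidates. It is preserved when the first run keeps its $\lambda$ closest candidates and the second keeps any $\lambda$. ∎

## III. The Proposed Construction

The fitness function leads the population along a narrow track with four parts.

- An **entrance** collects the random initial population.
- A **first board** of symmetric forks measures $\lambda$ and detects bitwise mutation.
- A **second board** distinguishes Mutation#1 from Mutation#2.
- A **delay line**, selected by the two boards, consumes the prescribed time.

The first board works like a Galton board. While a mutant on one branch of a fork takes over, the remaining parents may still produce a slightly fitter mutant on the other branch. This effect is known in genetics as clonal interference [16]. It gives each fork a small bias that increases with $\lambda$, and many forks turn the bias into a position. Combinations of long paths were used for other parameter hierarchies by Sudholt [17].

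### A. Common Parameters

We treat two cases together. Case I is used for Theorem 1 and allows all three operators. Case II is used for Theorem 2 and allows only Mutation#4. In both cases $\lambda\le\Lambda$, and the prescribed delays satisfy $0\le\tau_a\le2^s$.

| | Case I | Case II |
|---|---|---|
| $s$ | $\lceil n^{1/32}\rceil$ | $\lceil n^{1/5}\rceil$ |
| $\Lambda$ | $s$ | given, with $n^7\Lambda^{13}\le2^s$ |
| $k$ | $1$ | least integer with $(n-1)^k\ge n\Lambda^4$ |
| $\epsilon$ | $b/n$, where $b=\lfloor n/s^9\rfloor$ | $(n-1)^{-k}$ |

Put
$$K=s^2,\quad R=4K,\quad h=2s,\quad M=\lceil K/\epsilon^2\rceil,\quad \theta=512\Lambda^2\epsilon,\quad t_0=K^2/\epsilon^3 .$$
In both cases $K^2\theta^2=o(\epsilon)$. Moreover,
$$t_0=O(n^{31/32})\ \text{ in Case I},\qquad t_0=O(n^{6.8}\Lambda^{12})\ \text{ in Case II}.\tag{2}$$
An event is *rare* if its probability is $2^{-\Omega(s^2)}$. A union of $2^{O(s)}$ rare events is rare.

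A *cell* is a block of coordinates of one kind. Its value is their sum modulo the alphabet size. We use disjoint cells in five registers. Register 0 has $10Rk$ cells, and registers 1–4 have $Khk$ cells each.

- In Case I, a cell of registers 0–2 has $b$ edge bits. A cell of register 3 has $b'=\lfloor n_2/(Kh)\rfloor$ edge bits, and a cell of register 4 has $b'$ operation coordinates.
- In Case II, every cell is a single edge bit.

The *word* of a string is the list of its cell values. Edge bits in no cell are called *free*. The cells use $O(n/s^6)$ coordinates in Case I. In Case II they use $O(s^4)$, since $k=O(s)$. Hence all but $o(n^{0.9})$ coordinates are free.

### B. Search Space Partition

Represent $u=(u_0,\dots,u_4)\in\mathbb Z^5$, where $0\le u_0\le10R$ and $0\le u_1,\dots,u_4<2^h$, by the following word. Register 0 holds $1^{u_0}0^{10R-u_0}$, register $r\ge1$ holds $\phi(u_r)$, and every symbol is repeated $k$ times.

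Let $\|\cdot\|$ be the $\ell_1$ norm, and call $\|u\|$ the *level* of $u$. By Lemma 1, the words of $u$ and $u'$ differ in exactly $k\|u-u'\|$ cells if $\|u-u'\|<K$, and in at least $kK$ cells otherwise.

The *track* consists of the following points, where $\mathbf e_r$ is the $r$-th unit vector and all indices are nonnegative integers. An *arm* from $A$ in direction $r$ is the set $\{A+j\mathbf e_r:0\le j\le R\}$.

1) The entrance is $\{j\mathbf e_0:j\le10R\}$.

2) The first board has junctions $(10R,iR,jR,0,0)$ for $i+j<M$. Each has arms in directions 1 and 2.

3) For each $i\le M$, a second board has junctions $(10R,iR,(M-i)R,j'R,jR)$ for $j+j'<K$. Each has arms in directions 3 and 4.

4) For $i\le M$ and $j\le K$, line $(i,j)$ starts at $(10R,iR,(M-i)R,(K-j)R,jR)$ and runs for $\ell_{ij}\ge R$ steps in direction 3. Its last point is an *exit*.

The lengths $\ell_{ij}$ are chosen in Subsection III-D. They will satisfy $RK+\ell_{ij}<2^h$, and we also have $RM<2^h$, so every track point has a word.

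Define an auxiliary fitness that depends only on the word:
$$f_0(x)=\begin{cases}\|u\|+\sum_{r=1}^4u_r2^{-rh},&x\text{ is at the track point }u,\\ -(n+1)N_0(x)-N_1(x),&x\text{ is off the track}.\end{cases}$$
Here $N_0$ counts the nonzero cells of register 0, and $N_1$ counts the other nonzero cells. Thus track points are ordered by level and then lexicographically in $(u_1,\dots,u_4)$.

Let $d^*=\lfloor n/2-n^{0.9}\rfloor$ and $\mathcal B=\{x:d(x)\le d^*\}$. The fitness function is
$$f(x)=\begin{cases}-d(x),&x\in\mathcal B\text{ or }x\text{ is at an exit},\\ f_0(x)-2^{h+3},&\text{otherwise}.\end{cases}\tag{3}$$
All values in the second case are below $-n$.

Every $x\ne x^*$ can be improved in one of four ways.

- In $\mathcal B$, correct one coordinate.
- At an exit outside $\mathcal B$, correct a free bit. At least $n/3$ free bits are wrong.
- Elsewhere on the track, step forward, which changes $k$ cells.
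- Off the track, set one nonzero cell to zero.

A cell can be given any value by changing one coordinate. Hence $f$ is unimodal in Case I.

In both cases $f$ takes $2^{O(s)}$ values, and each of these improvements has probability at least $2^{-O(s)}$. So some $D=2^{O(s)}$ bounds the EHT from every population. By (1), rare events contribute $o(1)$ to the EHT.

### C. Transition Probability Analysis

Mutation adds to the word a random increment that is independent of the parent. Let $\rho$ be the probability that the word is unchanged, in which case we call the offspring a *copy*. Let $\epsilon_r$ be the probability of a given unit step in direction $r$.

In Case I, we have $\rho=1-O(s^{-6})$ and
$$\epsilon_0=\epsilon_1=\epsilon_2=(1+O(s^{-6}))\epsilon,\qquad \epsilon_3,\epsilon_4=\Theta(s^{-19}).\tag{4}$$
Indeed, $(\epsilon_1,\epsilon_3,\epsilon_4)$ equals $(b,b',b'/L)/n$ for Mutation#1 and $(b,b',b')/Q$ for Mutation#2. For Mutation#4 the values are those of Mutation#1 up to factors $1+O(s^{-6})$. In Case II, we have $\rho=1-o(1)$ and $\epsilon_r=\rho\epsilon$ for all $r$.

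Put $\beta=1$ for Mutation#4 and $\beta=0$ otherwise. Bitwise mutation acts independently on the cells. Therefore, for $2\le\|u-u'\|<K$,
$$P(u\to u')=\beta\rho\prod_r(\epsilon_r/\rho)^{|u_r-u'_r|}.\tag{5}$$
For all $1\le\|u-u'\|<K$, the transition probability is at most $(4\epsilon)^{\|u-u'\|}$.

The rest of this section concerns the *idealized run*. It uses the fitness $f_0$ and discards every offspring that differs from its parent in at least $kK$ cells. Let $T_0$ be the first generation in which it produces an exit. The bound $D$ also applies to $T_0$.

We use the following terms.

- A *move* is a non-discarded offspring at a track point $u'$ whose parent is at another track point $u$. Its *length* is $\|u-u'\|$. It is *uphill* if $u'$ is fitter than $u$.
- A population is *monomorphic* if all its members have the same word.
- A population is *advanced* if it has a member of level at least $7R$ and all its off-track members satisfy $N_0\le6Rk$.

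The least fitness in the population never decreases, so an advanced population stays advanced. Its off-track members can only produce track points of level below $6R+K$, and so cannot challenge its best member.

An *epoch* starts from a monomorphic population at a non-exit point $u$ of level at least $7R$. The population stays at $u$ until the first generation with an uphill move, which we call the *opening*. The epoch ends as soon as the population is monomorphic again. Let $W$ be the total length of the moves from the opening to the end, inclusive. The end point is fitter than $u$ and within distance $W$ of it.

**Lemma 3.**

1) An advanced population becomes monomorphic after $O(\lambda)$ expected generations. The total length $W'$ of the moves made meanwhile satisfies $\mathbb E[\theta^{-W'}]\le2$.

2) Every epoch satisfies $P(W\ge j)=O(\theta^{j-1})$, uniformly in $j\ge1$.

*Proof.* Put $z=1/\theta$. The track points at distance less than $K$ from a given one lie on at most four straight segments. Hence an offspring is a move of length $j$ with probability at most $8(4\epsilon)^j$, and
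$$\sum_{j\ge1}8(4\epsilon z)^j\le\alpha:=\frac1{8\Lambda^2}.$$
If $w$ is the total length of the moves in one generation, then
$$\mathbb E[z^w;w>0]\le(1+\alpha)^\lambda-1\le2\lambda\alpha .$$

1) Divide time into *rounds*. A round ends when a generation contains a move or leaves the population monomorphic. In a generation without moves, the number of best individuals does not decrease, and it increases if one of them is copied. So a round lasts at most $\lambda/\rho\le2\lambda$ generations in expectation. For its last generation,
$$\mathbb E[z^w;w>0]\le2\lambda\cdot2\lambda\alpha\le\tfrac12 .\tag{6}$$
In particular, a round ends with a move with probability at most $\theta/2$, which gives the time bound. Summing over the number $i$ of rounds that end with a move gives $\mathbb E[z^{W'}]\le\sum_{i\ge0}2^{-i}=2$.

2) Let $\eta=\epsilon_1$ if $\|u\|<(10+M)R$, and $\eta=\epsilon_3$ otherwise. In the latter case, uphill moves from $u$ use only directions 3 and 4. So an offspring is an uphill move of length $j$ with probability $O(\eta(4\epsilon)^{j-1})$.

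Let $U$ be the event that a generation at $u$ contains an uphill move. Then $P(U)=\Omega(\lambda\eta)$, while
$$\mathbb E[z^w;U]\le\lambda\cdot O(\eta z)\cdot(1+\alpha)^{\lambda-1}.$$
Thus $\mathbb E[z^w\mid U]=O(z)$. Part 1 gives $\mathbb E[z^W]=O(z)$, and Markov's inequality finishes the proof. ∎

A *trial* at a junction $A$ starts from a monomorphic population on a segment entering $A$, at a level in $[\|A\|-2K,\|A\|-K)$. It consists of the following epochs, up to the first one that ends at level at least $\|A\|+2K$ or has $W\ge K$. In the latter case the trial is *aborted*.

A trial has $O(K)$ epochs. Since $R=4K$, a trial that is not aborted ends on an outgoing arm, at a valid starting point for the next trial.

Let $Z_0=1$ and $Z_{t+1}=Z_t+\mathrm{Bin}(Z_t,\rho)$. Define
$$\sigma(\lambda)=\sum_{t\ge0}\mathbb E[(\lambda-Z_t)^+],\qquad p_a=\frac12+\frac{\epsilon_1}2\Big(\frac{\lambda-1}2+\sigma(\lambda)+\frac\beta\rho\Big),\qquad p'_a=\frac{\epsilon_4}{\epsilon_3+\epsilon_4}.\tag{7}$$
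The process $Z_t$ spends at most two expected generations in each state. Hence $\sigma(\lambda)\le\lambda^2$, and the same bound holds for any positive initial value.

**Lemma 4.** From every valid starting point, a trial on the first board ends in direction 1 with probability $p_a+O(K^2\theta^2)$. A trial on a second board ends in direction 4 with probability $p'_a+O(K\theta)$.

*Proof.* By Lemma 3, with probability $1-O(K\theta)$ all epochs of the trial have $W=1$. In that case some epoch starts at $A$, and its only move selects the arm. This proves the second claim.

For the first claim, write $C_i=A+i\mathbf e_1$ and $B_i=A+i\mathbf e_2$. In order of fitness,
$$A<B_1<C_1<B_2<C_2<\cdots .$$
Call the trial *regular* if the sum of $W-1$ over its epochs is at most 1. By Lemma 3, this fails with probability $O(K^2\theta^2)$.

1) *Symmetry.* Consider the first generation of the trial in which a move lands on some $B_i$ or $C_i$ with $i\ge1$. Let $E_B$, $E_C$ and $E_{BC}$ be the events that it reaches only the $B$-arm, only the $C$-arm, or both.

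Until then every parent is at $A$ or on an incoming segment. By (5) and $\epsilon_1=\epsilon_2$, such a parent produces $B_i$ and $C_i$ with equal probability. Hence $P(E_B)=P(E_C)$.

2) *Regular trials.* Define three events.

- $F_1$: an epoch from $A$ opens with moves to both $B_1$ and $C_1$.
- $F_2$: an epoch from $A$ opens with the single move $A\to B_1$, and the next round ends with a move $A\to C_1$.
- $F_3$: an epoch from $A$ has $W=1$ and ends at $B_1$, and the next epoch opens with a move $B_1\to C_1$.

Suppose that an epoch starts at $u$, at or before $A$, and generates both $B_i$ and $C_j$. Its moves must cover the range of each coordinate, so $W\ge\|u-A\|+i+j$. In a regular trial it therefore consists of the two moves $A\to B_1$ and $A\to C_1$, and ends at $C_1$.

An epoch with $W\le2$ that starts on one outgoing arm and ends on the other must go from $B_1$ to $C_1$. It must open with this move, since every other uphill move from $B_1$ would beat $C_1$.

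Let $V$ be the event of ending on the $C$-arm. On regular trials we have shown that $E_{BC}=F_1$, and that $V$ is the disjoint union of $E_C,F_1,F_2,F_3$. With step 1, this gives
$$P(V)=\tfrac12+\tfrac12P(F_1)+P(F_2)+P(F_3)+O(K^2\theta^2).\tag{8}$$

3) *The events $F_1$ and $F_3$.* A generation at $A$ contains an uphill move with probability $2\lambda\epsilon_1(1+O(\theta))$. It contains moves to both $B_1$ and $C_1$ with probability $\lambda(\lambda-1)\epsilon_1^2(1+O(\theta))$. So
$$P(F_1)=(1+O(K\theta))\,(\lambda-1)\epsilon_1/2 .$$
An epoch from $A$ has $W=1$ and ends at $B_1$ with probability $1/2+O(\theta)$. By (5), an epoch from $B_1$ opens with a move to $C_1$ with probability $(1+O(\theta))\beta\epsilon_1/\rho$. So
$$P(F_3)=(1+O(K\theta))\,\beta\epsilon_1/(2\rho).$$

4) *The event $F_2$.* An epoch from $A$ opens with the single move $A\to B_1$ with probability $1/2+O(\theta)$. While the next round lasts, $Z_t$ individuals are at $B_1$ and $\lambda-Z_t$ are at $A$. The expected number of moves $A\to C_1$ in this round is therefore $\epsilon_1$ times the expected sum of $(\lambda-Z_t)^+$ over the round.

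Continue $Z_t$ independently after the round. The round ends with a move with probability $O(\theta)$, and the rest of the sum then has mean at most $\lambda^2$. So the expected number of these moves is
$$\epsilon_1\sigma(\lambda)+O(\epsilon_1\theta\lambda^2)=\epsilon_1\sigma(\lambda)+O(\theta^2).$$
By (6), $\mathbb E[w;w\ge2]=O(\theta^2)$ for the last generation of the round. Hence the same estimate holds for the probability of at least one such move, and
$$P(F_2)=\epsilon_1\sigma(\lambda)/2+O(K\theta^2).$$
Substituting the three probabilities into (8) proves the claim. ∎

### D. Identifying the Configuration

**Lemma 5.** Distinct configurations $a,a'$ satisfy $|p_a-p_{a'}|\ge(1/4-o(1))\epsilon$ or $|p'_a-p'_{a'}|\ge1/6-o(1)$.

*Proof.* In Case II, the quantities $\epsilon_1,\rho,\beta$ do not depend on $\lambda$. The term $t=0$ gives $\sigma(\lambda+1)\ge\sigma(\lambda)+1$, so the first inequality holds.

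In Case I, the process $Z_t$ doubles in every generation until it reaches $\lambda$, unless one of fewer than $2\lambda$ copying attempts fails. Therefore
$$\sigma(\lambda)=\sum_{t\ge0}(\lambda-2^t)^++O\big((1-\rho)\lambda^3\big),$$
and the error term is $O(s^{-3})$. With (4), this gives
$$p_a=\frac12+\frac\epsilon2\big(g(\lambda)+\beta+o(1)\big),\qquad g(\lambda)=\frac{\lambda-1}2+\sum_{t\ge0}(\lambda-2^t)^+ .$$
Since $g(\lambda+1)-g(\lambda)\ge3/2$, the numbers $g(\lambda)+\beta$ for distinct pairs $(\lambda,\beta)$ are at least $1/2$ apart.

It remains to compare Mutations #1 and #2 when $L\ge2$. Their values of $p'_a$ are $1/(L+1)$ and $1/2$. ∎

We say that line $(i,j)$ *belongs to* $a$ if
$$|i/M-p_a|\le\epsilon/10\quad\text{and}\quad|j/K-p'_a|\le1/20 .$$
By Lemma 5, a line belongs to at most one configuration. If it belongs to $a$, set
$$\ell_{ij}=R+\lceil\lambda\epsilon_3\tau_a\rceil,\tag{9}$$
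using the values of $\lambda$ and $\epsilon_3$ for $a$. Give all other lines length $R$. This completes the definition of $f$.

**Lemma 6.** Outside a rare event, the idealized run of $a$ becomes monomorphic on a line belonging to $a$, at a distance in $[2K,3K)$ from the start of that line, and never leaves the line. Moreover,
$$\mathbb E[T_0]=(1+O(\theta))\tau_a+O(t_0).$$

*Proof.* 1) *Entrance.* By a Chernoff bound, all initial individuals have $N_0\le6Rk$ outside a rare event. All later off-track members then satisfy this too. The first population with a member of level at least $7R$ is thus advanced, and its best level is below $7R+K$.

By Lemma 3, outside a rare event it becomes monomorphic below level $7R+2K$. The track has $2^{O(s)}$ points, so it is also rare that any later epoch has $W\ge K$. Hence the run reaches the first trial, and no trial is aborted.

2) *Boards.* The run performs $M$ trials on the first board and $K$ on a second board. By Lemma 4, their conditional probabilities of directions 1 and 4 are $p_a+o(\epsilon)$ and $p'_a+o(1)$, respectively. Azuma's inequality bounds the probability of reaching a line that does not belong to $a$ by
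$$e^{-\Omega(\epsilon^2M)}+e^{-\Omega(K)},$$
so this event is rare.

Since all epochs have $W<K$, one of them ends at a distance in $[2K,3K)$ along the line. From there on, no track point outside the line is within distance less than $K$ of the population.

3) *Time before the line.* We apply the fitness-level argument.

- Off the track, Case I has $O(s^5)$ fitness values, each left with probability $\Omega(s^{-19})$. Case II has $O(n^2)$ values, each left with probability $\Omega(1/n)$.
- The entrance and the first board have $O(RM)$ levels, each left with probability $\Omega(\epsilon)$.
- The second board and the first $2K$ steps of the line have $O(RK)$ levels, each left with probability $\Omega(\epsilon_3)$.

Finishing the last epoch takes $O(\lambda)$ more generations. The total is $O(t_0)$.

4) *Time on the line.* An offspring is an uphill move with probability $(1+O(\epsilon))\epsilon_3$. By Lemma 3, an epoch therefore has mean duration
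$$\frac{1+O(\theta)}{\lambda\epsilon_3}+O(\lambda)=\frac{1+O(\theta)}{\lambda\epsilon_3},$$
and its mean advance is between $1$ and $1+O(\theta)$. These estimates hold conditionally on the past.

The advances sum to $\ell_{ij}-O(K)$. Summing conditional expectations, the expected number of epochs is $(1+O(\theta))(\ell_{ij}-O(K))$. By (9), their expected total duration is $(1+O(\theta))\tau_a+O(K/\epsilon_3)$. The last epoch ends $O(\lambda)$ expected generations after $T_0$.

Finally, the rare events contribute $o(1)$ by (1). ∎

## IV. Hitting Time Analysis

### A. Unimodal Functions

Let $\mathcal A$ be the set of configurations with $\lambda\le n^{1/32}$.

**Theorem 1.** Choose any numbers $\tau_a\in[0,2^{n^{1/32}}]$ for $a\in\mathcal A$. There is a unimodal function $f$, equal to $-d$ on the ball of radius $n/2-n^{0.9}$ around $x^*$, such that for all $a\in\mathcal A$,
$$\mathbb E[T_a(f)]=(1+o(1))\,\tau_a+O(n\ln n).\tag{10}$$
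If $L=1$, then more precisely
$$\mathbb E[T_a(f)]=(1+o(1))\,(\tau_a+H_a).\tag{11}$$

*Proof.* Take the function (3) in Case I. Subsection III-B showed that it is unimodal.

1) *Comparison with the idealized run.* The law of the idealized run is unchanged if a fixed mask is added modulo 2 to the free bits of all individuals. So every generated individual has uniformly distributed free bits. By a Chernoff bound, outside a rare event it satisfies
$$|d(x)-n/2|<n^{0.9}.\tag{12}$$
A mutation changes at least $K$ coordinates with probability at most $1/K!$. By (1), the event $T_0>2DK$ is rare.

A union bound now shows that, outside a rare event, no offspring is discarded and all individuals satisfy (12) up to generation $T_0$. In particular, none lies in $\mathcal B$. Using the same random choices, the run on $f$ then agrees with the idealized run up to the selection step of generation $T_0$. After that step, its population contains an exit and all its members satisfy (12).

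Let $T'$ be the remaining time, conditional on this agreement. By Lemma 6 and (1),
$$\mathbb E[T_a(f)]=(1+O(\theta))\tau_a+O(t_0)+\mathbb E[T'].\tag{13}$$

2) *Entering the ball.* A best individual at an exit outside $\mathcal B$ improves with probability $\Omega(1)$ by correcting a free bit. By (12), the ball is reached in $O(n^{0.9})$ expected generations.

A member of $\mathcal B$ has an offspring in $\mathcal B$ with probability at least $1/4$. For bitwise mutation it suffices to change nothing. For one-bit mutation this is certain if $d<d^*$, and correcting an edge bit suffices if $d=d^*$.

Strings in $\mathcal B$ are fitter than all others. So the whole population is in $\mathcal B$ after $O(\lambda)$ further expected generations, and from then on the run is a run on $-d$. Lemma 2 gives $\mathbb E[T']=O(n\ln n+\lambda)$. Together with (2) and (13), this proves (10).

3) *The binary case.* Let $H_a^*$ be the EHT on $-d$ when all individuals start at distance $d^*$. At time $T_0$ all distances exceed $d^*$, and after step 2 they are all at most $d^*$. Part 3 of Lemma 2 gives
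$$H_a^*\le\mathbb E[T']\le H_a^*+O(n^{0.9}).$$
A uniform initial population satisfies (12) outside a rare event. The same two comparisons, applied to the run on $-d$, give $H_a=H_a^*+O(n^{0.9})$.

Thus $\mathbb E[T']=H_a+o(n)$. Since $t_0=o(n)$ and $H_a=\Omega(n)$, equation (13) yields (11). ∎

**Corollary 1.** Let $L=1$. For each $n$, let $(t_a)_{a\in\mathcal A}$ be a table with $0<t_a\le2^{n^{1/32}}$. The following are equivalent.

1) There are fitness functions with $\mathbb E[T_a(f)]=(1+o(1))t_a$ uniformly in $a$.

2) There are unimodal fitness functions with this property.

3) $t_a\ge(1-o(1))H_a$ uniformly in $a$.

*Proof.* Statement 2 implies statement 1, which implies statement 3 by Lemma 2. Given statement 3, apply Theorem 1 with $\tau_a=\max\{0,t_a-H_a\}$. ∎

For $L\ge2$, the thresholds that we obtain differ by a logarithmic factor. Every entry must be $\Omega(n)$, and entries that are $\omega(n\ln n)$ can be chosen freely up to the stated limit.

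### B. Large Populations with Bitwise Mutation

**Theorem 2.** Let $\Lambda\ge1$ be an integer, and let
$$n^7\Lambda^{13}\le\tau_\lambda\le2^{n^{1/5}}\qquad(1\le\lambda\le\Lambda).$$
There is a fitness function on which the $(\lambda+\lambda)$-ENAS algorithm with Mutation#4 has EHT $(1+o(1))\tau_\lambda$ for every $\lambda\le\Lambda$.

*Proof.* Take the function (3) in Case II. Steps 1 and 2 of the preceding proof apply unchanged. They give (13) with $\mathbb E[T']=O(n\ln n+\Lambda)$. By (2), both $t_0$ and $\mathbb E[T']$ are $o(\tau_\lambda)$. ∎

The $(1+\lambda)$ EA creates $\lambda$ offspring of one parent and keeps a fittest of these $1+\lambda$ individuals. The $(\mu+1)$ EA mutates one uniformly chosen parent and then removes a least fit individual.

**Theorem 3.** Theorem 2 also holds for the $(1+\lambda)$ EA with bitwise mutation. It holds for the $(\mu+1)$ EA with bitwise mutation as well, with $\mu$ in place of $\lambda$.

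*Proof.* We use Case II and list the changes.

1) For the $(1+\lambda)$ EA, every population is monomorphic and every epoch ends at its opening. Part 1 of Lemma 3 is then trivial, and $F_2$ cannot occur. So Lemma 4 holds with $\sigma=0$ in (7). Consecutive values of $p_a$ differ by $\epsilon_1/4$, which gives Lemma 5. The remaining arguments are unchanged.

2) For the $(\mu+1)$ EA, a best individual is copied with probability at least $\rho/\mu$ per generation. A round thus lasts at most $2\mu^2$ expected generations, each with $\mathbb E[z^w;w>0]\le\alpha$. So (6) holds, and Lemma 3 holds with time bound $O(\mu^2)$.

In Lemma 4, the event $F_1$ cannot occur. In step 4 of its proof, the expected number of offspring of individuals at $A$ during an undisturbed takeover becomes
$$\sigma(\mu)=\sum_{j=1}^{\mu-1}\frac{\mu}{\rho j}\cdot\frac{\mu-j}{\mu}\le\mu^2 .$$
Hence Lemma 4 holds with $p_a=\frac12+\frac{\epsilon_1}2(\sigma(\mu)+1/\rho)$. Since $\sigma(\mu+1)\ge\sigma(\mu)+1$, Lemma 5 holds.

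An epoch on a line has mean duration $(1+O(\theta))/\epsilon_3$, so we omit the factor $\lambda$ in (9). All fitness-level bounds, and the time to fill $\mathcal B$, grow by a factor of at most $\Lambda$. The additive error is therefore $O(n^{6.8}\Lambda^{13})=o(\tau_\mu)$. ∎

## V. Case Study

Take $L=2$, corresponding to the three operations of the benchmark used in [1]. By Theorem 1, there is one unimodal function with the following behaviour for $\lambda\le n^{1/32}$.

| Operator | EHT is $O(n\ln n)$ when | EHT otherwise |
|---|---|---|
| Mutation#1 | $\lambda$ is prime | $(1+o(1))2^{n^{1/32}}$ |
| Mutation#2 | $\lambda$ is a square | $(1+o(1))2^{n^{1/32}}$ |
| Mutation#4 | $\lambda$ is not a power of two | $(1+o(1))2^{n^{1/32}}$ |

The first two rows show that the two fairness conventions of [1] can have unrelated performance. In the last row almost every population size is efficient, yet repeated doubling from $\lambda=1$ finds none of them. Theorems 2 and 3 give such examples for bitwise mutation over any fixed polynomial range of sizes.

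The method of [1] uses the sampled populations, which contain more information than the hitting times. The next result shows that this information can also be insufficient.

**Corollary 2.** There are unimodal functions $f$ and $f_c$, for $c\in\mathcal A$, with the following properties.

1) $\mathbb E[T_c(f)]=(1+o(1))2^{n^{1/32}}$, whereas $\mathbb E[T_c(f_c)]=O(n\ln n)$.

2) For every $a\in\mathcal A\setminus\{c\}$, the laws of the entire sequence of populations of $a$ on $f$ and on $f_c$, including their fitness values, have total variation distance $2^{-\Omega(n^{1/16})}$.

*Proof.* Construct $f$ with all $\tau_a=2^{n^{1/32}}$, and $f_c$ by changing $\tau_c$ to zero. The first claim follows from Theorem 1.

The two functions differ only at strings outside $\mathcal B$ that lie at least $R$ steps along a line of $f$ belonging to $c$. Call these strings *critical*. Once the population is in $\mathcal B$, both functions reject them. It therefore suffices to show that the run of $a$ on $f$ only rarely generates a critical string before that time. All the following statements hold outside a rare event.

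By Lemma 6 and step 1 of the proof of Theorem 1, no critical string is generated up to $T_0$. At that time the population is on a line belonging to $a$.

In any $K+1$ consecutive generations, the expected number of mutated coordinates inside cells is $O(K\Lambda s^{-6})=o(1)$. So this number reaches $K$ with probability at most $1/K!$. By (1) and a union bound, it is below $K$ in every such window of the run.

Consequently, the population stays on its line until $\mathcal B$ is first reached. By step 2 of the proof of Theorem 1 and a Chernoff bound, it is entirely in $\mathcal B$ within another $K$ generations. Every word generated from $T_0$ until then differs in fewer than $K$ cells from a word on that line. A critical word differs in at least $K$ cells from all such words. ∎

Thus even $2^{O(n^{1/32})}$ complete runs at the other configurations cannot tell whether $c$ is fast. Using a fitted population distribution at an unsampled size requires an assumption on the landscape, and unimodality is not enough.

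## VI. Conclusion

We asked which EHT tables a single fitness function can produce. For a binary alphabet, population sizes up to $n^{1/32}$ and times up to $2^{n^{1/32}}$, the only asymptotic constraint is that no entry lies below its OneMax value. For larger operation alphabets, entries of order $\omega(n\ln n)$ are equally unconstrained. With bitwise mutation, arbitrary curves above a polynomial in $n$ and $\Lambda$ occur for far larger populations and for the two classical EAs.

The functions are artificial, are defined on encodings as in [1], and require large $n$. They do not contradict the smooth behaviour measured on NAS-Bench-101. We have not optimized the exponents. It remains open to find the exact lower boundary for $L\ge2$, and to decide whether unimodal functions suffice for every polynomial range of population sizes.
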